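# The Sample Complexity of Composite Hypothesis Testing on Finite Alphabets, up to a Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal Q$ and $\mathcal P$ be arbitrary sets of distributions on a finite alphabet $\mathcal X$. We show that the number of i.i.d. samples needed to test $\mathcal Q$ against $\mathcal P$ with constant error is determined, up to a factor $O(\log|\mathcal X|)$, by an *expectation threshold*. This is the first sample size at which some statistic has a large mean under every alternative and bounded conditional variances under every null. We assume no convexity, no symmetry, and no bound on likelihood ratios. The logarithmic factor is optimal up to $\log\log|\mathcal X|$. For a simple null, the threshold is given by an explicit norm of the moment tensors of a least favorable prior. If that null has full support, there is also a closed form, obtained from Ingster's $\chi^2$ formula by moving a square root inside an expectation. The main technical step is a reverse hypercontractive inequality whose exponent is the reciprocal of the *logarithm* of a likelihood ratio bound. We give applications to (i) symmetric problems, (ii) data processing under signed maps, and (iii) the amplification of exponentially small advantages.

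## 1 Introduction

The cost of distinguishing two known distributions $p$ and $q$ is now well understood. At constant error it is of order $1/\mathrm h^2(p,q)$ samples, where $\mathrm h^2$ is the Hellinger divergence. Pensia, Jog, and Loh [PJL24] found the corresponding formula for unequal errors. Suppose that $\mathrm h^2(p,q)\le 1/8$, that the error under $q$ must be at most a small $\alpha$, and that a small constant error is allowed under $p$. Their result is
$$
n^*\asymp\frac{1}{1-\sum_x p(x)^{1-\lambda}q(x)^{\lambda}},\qquad \lambda\asymp\frac1{\log(1/\alpha)}. \tag{1}
$$
An important feature of these formulas is that they allow the likelihood ratio $p/q$ to be arbitrarily large.

Most testing problems, however, are composite. Examples include testing uniformity, independence, or closeness, and detecting a hidden structure. Their sample complexities are usually worked out one problem at a time.

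**Definition 1.1 (Composite binary hypothesis testing).** Let $\mathcal Q$ (the nulls) and $\mathcal P$ (the alternatives) be nonempty sets of distributions on a finite set $\mathcal X$ with $|\mathcal X|\ge2$. A test $\psi:\mathcal X^n\to[0,1]$ has errors $(\alpha,\beta)$ if
$$
\mathbb E_{q^{\otimes n}}\psi\le\alpha\ \text{ for all }q\in\mathcal Q,\qquad \mathbb E_{p^{\otimes n}}\psi\ge1-\beta\ \text{ for all }p\in\mathcal P .
$$
The least $n$ admitting such a test is denoted by $n^*(\mathcal Q,\mathcal P,\alpha,\beta)$. We write $n^*(\mathcal Q,\mathcal P)$ when $\alpha=\beta=1/4$.

For convex classes, the closest pair in Hellinger divergence determines $n^*$ [LeC73, Bir83]. For nonconvex classes and a simple null $q$, the main general tool is Ingster's method [IS03]. One chooses a prior $\pi$ on $\mathcal P$, puts $g_p=p/q-1$, and computes
$$
1+\chi^2\big(\mathbb E_{\pi}p^{\otimes n},\,q^{\otimes n}\big)=\mathbb E_{X\sim q^{\otimes n}}\ \mathbb E_{p,p'\sim\pi}\prod_{i=1}^n\big(1+g_p(X_i)g_{p'}(X_i)\big), \tag{2}
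$$
where $p$ and $p'$ are independent. If (2) is close to $1$, then $n$ samples do not suffice.

The converse fails even for a single alternative. For $q=\mathrm{Ber}(\epsilon^3)$ and $p=\mathrm{Ber}(\epsilon)$, the quantity (2) is already large at $n=1$, although $n^*\asymp1/\epsilon$. For simple hypotheses, one repairs this by replacing $\chi^2$ with the Hellinger divergence. We ask for the corresponding repair in general.

**Question 1.2.** Which quantity plays the role of the Hellinger divergence for arbitrary composite hypotheses?

We answer this question up to a logarithm of the alphabet size.

## 2 Our results

### 2.1 The expectation threshold

A *kernel of order $k\ge0$* is a symmetric function $\varphi:\mathcal X^k\to\mathbb R$. For a signed measure $M$ on $\mathcal X^k$, write $\langle\varphi,M\rangle=\sum_x\varphi(x)M(x)$.

**Definition 2.1 (Spread kernel).** A kernel $\varphi$ of order $k$ is *$(n,q)$-spread* if
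$$
\frac{n^\ell}{\ell!}\,\mathbb E_{Y\sim q^{\otimes\ell}}\big[\varphi(x,Y)^2\big]\le1\qquad\text{for all }0\le\ell\le k\text{ and all }x\in\mathcal X^{k-\ell}.
$$

The case $\ell=k$ bounds the null variance of the associated degenerate $U$-statistic. The case $\ell=0$ says that $|\varphi|\le1$. The other cases ask that the variance stay bounded when some arguments are pinned to arbitrary symbols.

**Definition 2.2 (Expectation threshold).** A polynomial $F$ on the hyperplane $\{p\in\mathbb R^{\mathcal X}:\sum_xp(x)=1\}$ is *$n$-tame at $q$* if
$$
F(p)=\sum_{k=0}^n\frac{n^k}{k!}\big\langle\varphi_k,(p-q)^{\otimes k}\big\rangle
$$
for some $(n,q)$-spread kernels $\varphi_0,\dots,\varphi_n$. The *expectation threshold* $n_{\mathrm E}(\mathcal Q,\mathcal P)$ is the least positive integer $n$ for which some $F$ is $n$-tame at every $q\in\mathcal Q$ and satisfies $F\ge2$ on $\mathcal P$.

A polynomial in $p$ is the mean of a statistic. The alternatives therefore enter Definition 2.2 only through a first moment. Nothing is required of the fluctuations under $p$, and the mean may come from very rare samples. Our main result says that a test exists nevertheless.

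**Theorem 2.3 (Composite hypothesis testing).** For all $\mathcal Q,\mathcal P$ as in Definition 1.1 and all $\alpha\in(0,1/4]$,
$$
\tfrac14\,n_{\mathrm E}(\mathcal Q,\mathcal P)\ \le\ n^*(\mathcal Q,\mathcal P,\alpha,1/4)\ \lesssim\ n_{\mathrm E}(\mathcal Q,\mathcal P)\cdot\log\frac{|\mathcal X|}{\alpha}.
$$
In particular, $n_{\mathrm E}\lesssim n^*\lesssim n_{\mathrm E}\log|\mathcal X|$ at constant error. If some distribution $w$ satisfies $w\le Bq$ for all $q\in\mathcal Q$ and $p\le Bw$ for all $p\in\mathcal P$, then $|\mathcal X|$ may be replaced by $B$.

All implied constants in this paper are absolute. The logarithm cannot be removed.

**Proposition 2.4.** There are problems with a simple null, on arbitrarily large alphabets, for which
$$
n^*\gtrsim n_{\mathrm E}\cdot\frac{\log|\mathcal X|}{\log\log|\mathcal X|}.
$$

### 2.2 Formulas for a simple null

Let $\mathcal Q=\{q\}$. For a finitely supported prior $\pi$ on $\mathcal P$, define the moment tensors $M_k(\pi)=\mathbb E_{p\sim\pi}(p-q)^{\otimes k}$ and
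$$
\mathcal E_n(\pi)=\sum_{k=1}^n\|M_k(\pi)\|_{n,q},\qquad \|M_k\|_{n,q}=\max_{\varphi\ (n,q)\text{-spread}}\ \frac{n^k}{k!}\langle\varphi,M_k\rangle .
$$
When $q$ has full support, define also
$$
Z_n(\pi)=\mathbb E_{X\sim q^{\otimes n}}\sqrt{\mathbb E_{p,p'\sim\pi}\prod_{i=1}^n\big(1+g_p(X_i)g_{p'}(X_i)\big)}. \tag{3}
$$

**Theorem 2.5 (Simple null).**

1. $n_{\mathrm E}(\{q\},\mathcal P)=\min\{n:\inf_\pi\mathcal E_n(\pi)\ge1\}$.
2. If $q$ has full support, then $n_{\mathrm E}(\{q\},\mathcal P)\asymp\min\{n:\inf_\pi Z_n(\pi)\ge2\}$.

By Theorem 2.3, each expression determines $n^*(\{q\},\mathcal P)$ within a factor $O(\log|\mathcal X|)$.

The only difference between (3) and Ingster's formula (2) is the square root. For a single alternative,
$$
Z_n=\Big(\sum_x\sqrt{q(x)^2+(p(x)-q(x))^2}\Big)^n=\big(1+\Theta(\mathrm h^2(p,q))\big)^n,
$$
so the threshold reduces to $1/\mathrm h^2(p,q)$.

### 2.3 Symmetric problems

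With enough symmetry, the threshold reduces to a comparison of expected counts. Let $q$ have full support, and let $\Gamma$ be a group of permutations of $\mathcal X$ preserving $q$. Let $\mathcal P$ be one $\Gamma$-orbit, with uniform prior $\pi$.

A *type* $\tau$ of order $k$ is an orbit of $\Gamma\times S_k$ on $\mathcal X^k$. Write $\sigma\subseteq\tau$ if $\sigma$ is the type of a subtuple of a tuple in $\tau$, allowing the empty tuple and the whole tuple. Let $g_\tau$ be the value of $M_k(\pi)/q^{\otimes k}$ on $\tau$, and put
$$
\mu_\tau(n)=\frac{n^k}{k!}\,q^{\otimes k}(\tau),\qquad a_\tau(n)=|g_\tau|\sqrt{\mu_\tau(n)\min_{\sigma\subseteq\tau}\mu_\sigma(n)} .
$$

**Corollary 2.6.** In this setting, let $n_{\mathrm T}$ be the least $n$ such that $a_\tau(n)\ge1$ for some type of order between $1$ and $n$. Suppose that for every $k$ there are at most $R^k$ types of order $k$. Then
$$
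n_{\mathrm T}/R^2\ \lesssim\ n^*(\{q\},\mathcal P)\ \lesssim\ n_{\mathrm T}\log|\mathcal X| .
$$

For the full symmetric group, types are integer partitions and one can take $R=2$.

### 2.4 Data processing for signed maps

A channel cannot make a testing problem easier. Up to a logarithm, the same is true of linear maps with negative entries, although such maps cannot be applied to samples.

**Corollary 2.7.** Let $\mathcal Q',\mathcal P'$ be classes on a finite set $\mathcal Y$. Let $J:\mathbb R^{\mathcal Y}\to\mathbb R^{\mathcal X}$ be linear with $J1=1$, and suppose that its adjoint satisfies $J^*\mathcal Q\subseteq\mathcal Q'$ and $J^*\mathcal P\subseteq\mathcal P'$. Let $A\ge1$ be an integer such that, for all $h$ and all $q\in\mathcal Q$,
$$
\|Jh\|_\infty\le A\|h\|_\infty,\qquad \mathbb E_q(Jh)^2\le A\,\mathbb E_{J^*q}h^2 .
$$
Then $n^*(\mathcal Q,\mathcal P)\lesssim A\log|\mathcal X|\cdot n^*(\mathcal Q',\mathcal P')$.

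For example, suppose that each sample passes with probability $\epsilon<1/2$ through a known channel $W$ that preserves every null. Take $J=((1-\epsilon)I+\epsilon W)^{-1}$. By the Neumann series, $J$ has norm at most $(1-2\epsilon)^{-1}$ in the supremum norm and on each $L^2(q)$. Hence this noise multiplies the sample complexity by at most $O((1-2\epsilon)^{-2}\log|\mathcal X|)$, whatever the alternatives are.

### 2.5 From weak to strong detection

**Corollary 2.8.** Let $\varphi:\mathcal X^k\to[-1,1]$ be a kernel of order $k\ge1$, and let $\epsilon\in(0,1]$. If $\langle\varphi,(p-q)^{\otimes k}\rangle\ge\epsilon$ for every $p\in\mathcal P$, then
$$
n_{\mathrm E}(\{q\},\mathcal P)\le\lceil k\epsilon^{-2/k}\rceil\qquad\text{and}\qquad n^*(\{q\},\mathcal P)\lesssim k\,\epsilon^{-2/k}\log|\mathcal X| .
$$

Thus an advantage of $2^{-k}$ at order $k$ gives a reliable test with $O(k\log|\mathcal X|)$ samples. Averaging over independent blocks gives only a bound exponential in $k$.

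## 3 Related work

Our starting point is [PJL24]. A shorter proof of its formula was given by Kazemi, Pensia, and Jog [KPJ25]. From (1) we take the idea that an exponent $\lambda\asymp1/\log B$ is the right one for likelihood ratios of size $B$. The generator of the divergence in (1) appears in Claim 7.2.

For composite hypotheses, the theorem of Kraft and Le Cam expresses the minimax error through the total variation distance between convex hulls of product measures; see [LRR26] for a general version. Sample complexities have been computed for many particular classes, including instance-optimal identity testing [VV17, Zha26]. Unbiased estimation of polynomials is standard in functional estimation [WY16].

The second moment method is widely used for detection lower bounds [IS03, ABDL10]. It is often refined by conditioning on events chosen for the problem at hand [PWB20]. The closest converses that we know concern Gaussian shifts with a simple null. Abdalla, Paouris, and Vershynin [APV26] match the second moment bound under regularity conditions on the prior. Theorem 2 of [AMD27] compares the Hellinger affinity with the least second moment by a reverse Hölder inequality. In our setting the second moment itself is the wrong quantity, as Section 1 shows. The low-degree method [KWB19] also compares a mean under the alternative with a variance under the null, but without pinning.

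Theorem 2.3 is modeled on the Kahn–Kalai conjecture [KK07], proved in fractional form in [FKNP21] and in full in [PP24]. We borrow the words "spread" and "expectation threshold" from that literature. Those theorems concern monotone events and nonnegative weights, and we do not use them.

Our tools have the following antecedents. Proposition 6.3 belongs to the family of moment inequalities for $U$-statistics [Bou80, GLZ00] and of global hypercontractive inequalities [KLLM24, KLM23]. We include a short proof because we need a constant of the form $C^k$, and because the proof also yields (3). Lemma 6.1 is a variant of the uniform convexity of $L^r$ [BCL94]. Lemma 6.2 is related to the Johnson–Schechtman inequality [JS89] and its higher-order versions [Rze24]. Reverse hypercontractivity is due to Borell [Bor82]. It was extended to general product spaces in [MOS13] and applied to testing converses in [LvHV20]. A direct application of those inequalities to our resampling operator gives an exponent of order $1/B$, whereas Lemma 7.1 gives $1/\log B$.

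## 4 Preliminaries

**Notation.** Logarithms are natural, $u$ is the uniform distribution on $\mathcal X$, and $(n)_k=n(n-1)\cdots(n-k+1)$. Inequalities between measures are pointwise. We use the standard fact that $\mathbb P(\mathrm{Bin}(m,\gamma)\ge b)\ge1/2$ for every integer $b\le\gamma m$.

**Hoeffding decomposition.** Fix $q$, and let $G$ be a function from $\mathcal X^m$ to a Euclidean space. For $S\subseteq[m]$, let $G_S(x)$ be the integral of $G$ against $\delta_{x_i}-q$ in each coordinate $i\in S$ and against $q$ in the other coordinates. It depends only on $x_S$, and it is defined even outside the support of $q$. We have $G=\sum_SG_S$, and the maps $G\mapsto G_S$ are mutually orthogonal projections in $L^2(q^{\otimes m})$. If $G$ is real and symmetric, then $G_S(x)=g_{|S|}(x_S)$ for kernels $g_k$, called its *Hoeffding kernels*.

**Fact 4.1.** A polynomial $F$ of degree at most $m$ on the simplex has exactly one symmetric unbiased estimator $\widehat F_m:\mathcal X^m\to\mathbb R$. For $F(p)=\frac{n^k}{k!}\langle\varphi,(p-q)^{\otimes k}\rangle$, this estimator is
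$$
U_m(\varphi)=\frac{n^k}{k!}\binom mk^{-1}\sum_{|S|=k}\Big\langle\varphi,\bigotimes_{i\in S}(\delta_{X_i}-q)\Big\rangle .
$$

Indeed, symmetric functions on $\mathcal X^m$ correspond bijectively to homogeneous polynomials of degree $m$, and these are determined by their values on the simplex.

**Claim 4.2 (Rescaling).** Let $\chi$ be a kernel of order $k\le n$. Suppose that $\binom{n-j}{\ell}\mathbb E_{q^{\otimes\ell}}\chi(x,Y)^2\le a^j$ whenever $j+\ell=k$ and $x\in\mathcal X^j$. For $m\ge n$, put $\varphi=(n)_k\,\chi/m^k$. Then $\frac{m^k}{k!}\varphi=\binom nk\chi$, and
$$
\frac{m^\ell}{\ell!}\,\mathbb E_{q^{\otimes\ell}}\varphi(x,Y)^2\le a^j(n/m)^{2j+\ell}.
$$

*Proof.* Since $(n)_k=(n)_j(n-j)_\ell$, the left side is at most $a^j\,(n)_j^2\,(n-j)_\ell\,/\,m^{2j+\ell}$. ∎

## 5 Proof sketch of Theorem 2.3

The lower bound is direct: after rescaling, the power function of any test is tame. The upper bound has three steps.

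1. **High moments under the null.** Suppose $F$ is $n$-tame at $q$. With $O(sn)$ samples, the unbiased estimator of $F$ is close to $F(q)$ in $L^s$ (Section 6).
2. **From a mean to a probability.** Replace half of the samples by draws from a fixed law $\nu$, and average the $s$-th power of a nonnegative statistic over this replacement. If $p\le B\nu$ and $s\gtrsim\log B$, then a large mean forces this average to be large with high probability (Section 7).
3. **Choosing $\nu$.** The inserted samples must be frequent enough to cover the alternative and rare enough to preserve tameness at the null. We let $\nu$ place most of its mass on an erasure symbol, and distribute the rest according to a pilot sample. This gives $B=\mathrm{poly}(|\mathcal X|/\alpha)$ (Section 8).

## 6 Moments under the null

In this section, all samples $X_i$ are drawn from $q$.

**Lemma 6.1 (Subsampled square function).** Let $r\in(1,2]$ and $0\le\gamma\le(r-1)/3$. Let $A\subseteq[m]$ contain each index independently with probability $\gamma$, independently of $X$. For every function $G$ from $\mathcal X^m$ to a Euclidean space,
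$$
\mathbb E\|G\|^r\ \ge\ \mathbb E\Big(\sum_{S\subseteq A}\|G_S\|^2\Big)^{r/2}.
$$

*Proof.* Let $a,\xi$ be vectors, not both zero, and put $v=(\|a\|^2+\|\xi\|^2)^{1/2}$. The Hessian of $z\mapsto\|z\|^r$ is at least $r(r-1)\|z\|^{r-2}I$, and $\|z\|\le\sqrt2\,v$ on the segment from $a$ to $a+\xi$. Taylor's formula with integral remainder, which remains valid if the segment meets the origin, gives
$$
\|a+\xi\|^r\ \ge\ \|a\|^r+r\|a\|^{r-2}\langle a,\xi\rangle+\frac{r-1}{2\sqrt2}\,v^{r-2}\|\xi\|^2 .
$$
The linear term is read as $0$ if $a=0$. Moreover, $v^{r-2}\|\xi\|^2=v^r-v^{r-2}\|a\|^2\ge v^r-\|a\|^r$. Hence, for random $\xi$ with mean zero,
$$
\mathbb E\|a+\xi\|^r\ \ge\ (1-\gamma)\|a\|^r+\gamma\,\mathbb E\big(\|a\|^2+\|\xi\|^2\big)^{r/2}. \tag{4}
$$

We now induct on $m$, for all Euclidean spaces at once. The case $m=0$ is trivial. Write $G=a+\xi$, where $a$ is the average of $G$ over the last coordinate, and apply (4) in that coordinate.

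As a function of the first $m-1$ coordinates, $a$ has components $G_S$ for $S\subseteq[m-1]$. For fixed $x_m$, the pair $(a,\xi)$ takes values in the direct sum of two copies of the space, and has components $(G_S,G_{S\cup\{m\}})$. Apply the induction hypothesis to both functions. The two terms of (4) become the contributions of the events $m\notin A$ and $m\in A$. ∎

**Lemma 6.2 (Pairing with a spread kernel).** Let $\varphi$ be $(n,q)$-spread of order $1\le k\le n$, and let $t\ge2$ be an integer. For every kernel $g$ of order $k$,
$$
\frac{n^k}{k!}\,\mathbb E_{q^{\otimes k}}|\varphi g|\ \le\ 3\Big(\frac8t\Big)^{k/2}\,\mathbb E\Big(\sum_{S\subseteq[tn],\,|S|=k}g(X_S)^2\Big)^{1/2}.
$$

*Proof.* Sums over $S$ range over the $k$-subsets of $[tn]$. Put $V=\sum_S\varphi(X_S)^2$. Fix $S$, and group the terms of $V$ by the intersection $I$ of their index set with $S$. Since $\varphi$ is spread,
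$$
\mathbb E[V\mid X_S]=\sum_{I\subseteq S}\binom{tn-k}{k-|I|}\,\mathbb E_Y\varphi(X_I,Y)^2\le\sum_{I\subseteq S}t^{k-|I|}\le(2t)^k .
$$
So the event $\mathcal G=\{V\le2(2t)^k\}$ has conditional probability at least $1/2$ given $X_S$. By Cauchy–Schwarz,
$$
\frac12\binom{tn}{k}\mathbb E|\varphi g|\ \le\ \mathbb E\Big[\mathbf 1_{\mathcal G}\sum_S|\varphi(X_S)g(X_S)|\Big]\ \le\ \sqrt2\,(2t)^{k/2}\,\mathbb E\Big(\sum_Sg(X_S)^2\Big)^{1/2}.
$$
Finally, $k\le tn/2$ gives $\binom{tn}k\ge(tn/2)^k/k!$. ∎

**Proposition 6.3.** Let $\varphi$ be $(n,q)$-spread of order $1\le k\le n$. Let $s,t\ge2$ be integers, and let $m\ge3stn$. Then
$$
\|U_m(\varphi)\|_{L^s(q^{\otimes m})}\le6\,(8/t)^{k/2}.
$$

*Proof.* Put $r=s/(s-1)$. By duality, there is a symmetric $G$ with $\|G\|_r\le1$ and $\|U_m(\varphi)\|_s=\mathbb E[U_m(\varphi)G]$. Let $g_k$ be its $k$-th Hoeffding kernel. By orthogonality and Lemma 6.2,
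$$
\mathbb E[U_m(\varphi)G]=\frac{n^k}{k!}\mathbb E[\varphi g_k]\le3\Big(\frac8t\Big)^{k/2}\,\mathbb E\Big(\sum_{S\subseteq[tn]}G_S^2\Big)^{1/2}.
$$
Apply Lemma 6.1 with $\gamma=1/(3s)$, so that $|A|\ge tn$ with probability at least $1/2$. Jensen's inequality and the symmetry of $G$ give
$$
1\ \ge\ \mathbb E\Big(\sum_{S\subseteq A}G_S^2\Big)^{1/2}\ \ge\ \frac12\,\mathbb E\Big(\sum_{S\subseteq[tn]}G_S^2\Big)^{1/2}.
$$
Combining the two displays completes the proof. ∎

## 7 Reverse hypercontractivity with a logarithmic exponent

Let $\nu$ be a distribution on a finite set $\Omega$. Given $x\in\Omega^N$, form $Y$ by independently keeping each $x_i$ with probability $1/2$, and otherwise replacing it by a draw from $\nu$. Define $T\Phi(x)=\mathbb E[\Phi(Y)]$. If $X\sim\mu^{\otimes N}$, then $Y\sim(\mu')^{\otimes N}$, where $\mu'=(\mu+\nu)/2$.

**Lemma 7.1.** Let $p$ be a distribution with $p\le B\nu$, where $B\ge1$. Let $0<\lambda\le1/(8\log(2B+1))$. For every $\Phi:\Omega^N\to[0,\infty)$,
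$$
\mathbb E_{p^{\otimes N}}\big[(T\Phi)^{-\lambda}\big]\ \le\ \frac{1}{\mathbb E_{(p')^{\otimes N}}[\Phi^{\lambda}]} .
$$

The operator $T$ does not depend on $p$, so a test can use it. The proof rests on a scalar inequality. Let $d_\lambda(x)=1+\lambda(x-1)-x^\lambda$, which is nonnegative by concavity.

**Claim 7.2.** For $B$ and $\lambda$ as above and all $x>0$,
$$
\Big(\frac{1+x}2\Big)^{-\lambda}+\frac{x^\lambda}2\ \le\ \frac32+\frac{d_\lambda(x)}{2B}.
$$

*Proof.* Call the left side $g(x)$. Then $g(1)=3/2$, and $g'(x)$ has the sign of $\big(\frac{1+x}{2}\big)^{1+\lambda}-x^{1-\lambda}$. Put $x_0=(2B+1)^2\ge9$, and note that $\lambda<1/3$.

*Case 1: $x\le1$.* Here $\big(\frac{1+x}2\big)^{1+\lambda}\ge x^{(1+\lambda)/2}\ge x^{1-\lambda}$. So $g$ is nondecreasing on $(0,1]$, and $g(x)\le3/2$.

*Case 2: $1\le x\le x_0$.* The function $x^{1-2\lambda}-\frac{1+x}2$ is concave and vanishes at $1$. It is positive at $x_0$, because
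$$
x_0^{-2\lambda}\ge e^{-1/2}>\frac59\ge\frac{1+x_0}{2x_0}.
$$
It is therefore nonnegative on $[1,x_0]$. Hence $\big(\frac{1+x}2\big)^{1+\lambda}\le x^{1-2\lambda}x^\lambda$ on this interval. So $g$ is nonincreasing there, and $g(x)\le3/2$.

*Case 3: $x\ge x_0$.* By concavity of $y\mapsto y^{2\lambda}$,
$$
x^\lambda-1\le2\lambda(\sqrt x-1)=\frac{2\lambda(x-1)}{\sqrt x+1}\le\frac{\lambda(x-1)}{B+1}.
$$
Thus $d_\lambda(x)\ge B(x^\lambda-1)$, while $g(x)-3/2\le(x^\lambda-1)/2$. ∎

*Proof of Lemma 7.1.* By adding a constant and letting it decrease to zero, we may assume that $\Phi>0$.

First let $N=1$, and normalize so that $\mathbb E_\nu\Phi=1$. Then $T\Phi=(1+\Phi)/2$ and $\mathbb E_\nu\Phi^\lambda=1-\mathbb E_\nu d_\lambda(\Phi)$. Claim 7.2 gives
$$
\mathbb E_p(T\Phi)^{-\lambda}+\mathbb E_{p'}\Phi^\lambda\ \le\ 2+\frac{\mathbb E_pd_\lambda(\Phi)}{2B}-\frac{\mathbb E_\nu d_\lambda(\Phi)}2\ \le\ 2 .
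$$
By the AM–GM inequality, the product of the two terms on the left is at most $1$.

For general $N$, let $\mathbb H[V]=1/\mathbb E[1/V]$ denote the harmonic mean under the relevant power of $p$. It is monotone and concave on positive functions, and it can be taken one coordinate at a time. Let $T'$ be the operator acting on the first $N-1$ coordinates, and let $z$ denote those coordinates. Then
$$
\mathbb H\big[(T\Phi)^\lambda\big]\ \ge\ \mathbb H_z\Big[\mathbb E_{y\sim p'}\,T'\Phi(z,y)^\lambda\Big]\ \ge\ \mathbb E_{y\sim p'}\,\mathbb H_z\big[T'\Phi(z,y)^\lambda\big]\ \ge\ \mathbb E_{(p')^{\otimes N}}\Phi^\lambda .
$$
The three steps use the case $N=1$, concavity, and induction on $N$, respectively. ∎

## 8 Proof of Theorem 2.3

### 8.1 Lower bound

Let $\psi$ be a test on $n$ samples with errors $(1/4,1/4)$. By averaging over permutations, we may assume that it is symmetric. Put $F(p)=\frac12+2\langle\psi,p^{\otimes n}\rangle$. Then $F\ge2$ on $\mathcal P$ and $|F|\le1$ on $\mathcal Q$.

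Fix $q\in\mathcal Q$, and let $\psi_k$ be the Hoeffding kernels of $\psi$ under $q$. Expanding $p=q+(p-q)$ gives
$$
F(p)=F(q)+2\sum_{k=1}^n\binom nk\langle\psi_k,(p-q)^{\otimes k}\rangle .
$$
For $x\in\mathcal X^j$, integrate the first $j$ arguments of $\psi$ against $\bigotimes_i(\delta_{x_i}-q)$. The result is a function of $n-j$ variables, bounded by $2^j$, whose Hoeffding kernels are $\psi_{j+\ell}(x,\cdot)$. By orthogonality,
$$
\binom{n-j}\ell\,\mathbb E\,\psi_{j+\ell}(x,Y)^2\le4^j .
$$
Claim 4.2, with $a=4$ and $m=4n$, produces kernels $\varphi_k$ for which the left side in Definition 2.1 is at most $4^{-k}$. So $2\varphi_k$ is $(4n,q)$-spread for every $k\ge1$. Hence $F$ is $4n$-tame at every $q\in\mathcal Q$, and $n_{\mathrm E}\le4n$.

### 8.2 Upper bound

Suppose that $n=n_{\mathrm E}$ is finite, and let $F$ be as in Definition 2.2. We first construct a test from a given insertion measure $\omega$.

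**Proposition 8.1.** Let $\omega$ be a nonnegative measure on $\mathcal X$ of total mass $|\omega|\le1$. Let $B\ge1$, and let $s\ge8\log(2B+1)$ be an integer. There is a test on $O(sn)$ samples, depending only on $F$, $n$, $\omega$, and $s$, with the following properties:

1. Its error is at most $2^{-s}$ under every $q\in\mathcal Q$ with $\omega\le q+u/n$.
2. Its error is at most $1/8$ under every $p\in\mathcal P$ with $p\le B\omega$.

*Proof.* Put $t=2^{23}$ and $N=6stn$. Add an erasure symbol to form $\Omega=\mathcal X\cup\{\perp\}$, and let $\nu=\omega+(1-|\omega|)\delta_\perp$.

Let $\mu$ be any distribution on $\mathcal X$. Under $(\mu')^{\otimes N}$, each position is unerased independently with probability $(1+|\omega|)/2\ge1/2$. Given the erasure pattern, the unerased symbols are i.i.d. with law
$$
\tilde\mu=\frac{\mu+\omega}{1+|\omega|}.
$$

**The statistic.** Define $\widetilde F(\xi)=F\big((1+|\omega|)\xi-\omega\big)$. This polynomial has degree at most $n$ and satisfies $\widetilde F(\tilde\mu)=F(\mu)$.

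For $y\in\Omega^N$, let $m$ be the number of unerased symbols. If $m\ge N/2$, let $\widehat F_m$ be the symmetric unbiased estimator of $\widetilde F$ evaluated on these symbols, and set $f(y)=(\widehat F_m-1)_+$. Otherwise, set $f(y)=0$.

**Under an alternative.** For every $p\in\mathcal P$,
$$
\mathbb E_{(p')^{\otimes N}}f\ \ge\ \mathbb P(m\ge N/2)\,(F(p)-1)\ \ge\ \tfrac12 . \tag{5}
$$

**Under a null.** Let $q\in\mathcal Q$ satisfy $\omega\le q+u/n$, and let $\varphi_k$ be the spread kernels of $F$ at $q$. Then
$$
\widetilde F(\xi)=F(q)+\sum_{k=1}^n\frac{n^k}{k!}(1+|\omega|)^k\big\langle\varphi_k,(\xi-\tilde q)^{\otimes k}\big\rangle .
$$
We have $\tilde q\le2q+u/n$. Expand the $\ell$-th tensor power of this bound, and treat the $i$ coordinates drawn from $u$ as pinned. For $k\ge1$ and $\ell\le k$, we obtain
$$
\frac{n^\ell}{\ell!}\,\mathbb E_{\tilde q^{\otimes\ell}}\varphi_k(x,Y)^2\ \le\ \frac{n^\ell}{\ell!}\sum_{i=0}^\ell\binom\ell i\frac{2^{\ell-i}}{n^i}\cdot\frac{(\ell-i)!}{n^{\ell-i}}\ =\ \sum_{i=0}^\ell\frac{2^{\ell-i}}{i!}\ \le\ 4^k .
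$$
So $(1+|\omega|)^k\varphi_k$ is $4^k$ times an $(n,\tilde q)$-spread kernel. For $m\ge N/2=3stn$, Fact 4.1 and Proposition 6.3, applied at $\tilde q$, give
$$
\|\widehat F_m-F(q)\|_{L^s(\tilde q^{\otimes m})}\le\sum_{k\ge1}6\cdot4^k(8/t)^{k/2}=\frac6{255}<\frac1{32}.
$$
Since $F(q)\le1$, averaging over the erasure pattern yields
$$
\mathbb E_{(q')^{\otimes N}}(32f)^s\le1 . \tag{6}
$$

**The test.** Put $\Phi=(32f)^s$. Given the data $X\in\mathcal X^N$, decide in favor of $\mathcal P$ if $T\Phi(X)\ge2^s$.

For $q$ as in part 1, (6) says that $\mathbb E_{q^{\otimes N}}T\Phi\le1$. Markov's inequality bounds the error by $2^{-s}$.

For $p$ as in part 2, we have $p\le B\nu$. Markov's inequality, Lemma 7.1 with $\lambda=1/s$, and (5) give
$$
\mathbb P_p(T\Phi<2^s)\ \le\ 2\,\mathbb E_{p^{\otimes N}}(T\Phi)^{-1/s}\ \le\ \frac{2}{32\,\mathbb E_{(p')^{\otimes N}}f}\ \le\ \frac18 .
$$
This proves both parts. ∎

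We now choose $\omega$. Put $K=2|\mathcal X|/\alpha$. Draw a pilot sample of size $n$, let $c(x)$ be the count of $x$, and set
$$
\omega(x)=\frac{c(x)+1}{Kn}.
$$
Its total mass is $(n+|\mathcal X|)/(Kn)\le1$.

Suppose the truth is $q\in\mathcal Q$. By Markov's inequality and a union bound, $c(x)\le Knq(x)$ for all $x$, except with probability $|\mathcal X|/K=\alpha/2$. In that case $\omega\le q+u/n$.

Suppose the truth is $p\in\mathcal P$. Since $c(x)\sim\mathrm{Bin}(n,p(x))$,
$$
\mathbb E\,\frac{(n+1)p(x)}{c(x)+1}=1-(1-p(x))^{n+1}\le1 .
$$
Hence $np(x)\le K(c(x)+1)$ for all $x$, except with probability $\alpha/2\le1/8$. In that case $p\le K^2\omega$.

Apply Proposition 8.1 to fresh samples, with $B=K^2$ and $s=\lceil8\log(2K^2+1)\rceil$. Since $2^{-s}\le\alpha/2$, the combined procedure has errors $(\alpha,1/4)$. It uses $O(n\log(|\mathcal X|/\alpha))$ samples.

For the last statement of the theorem, no pilot sample is needed. Take $\omega=w/B$, so that $\omega\le q$ for all nulls and $p\le B^2\omega$ for all alternatives. Then use $s=\lceil8\log(2B^2+1)+\log_2(1/\alpha)\rceil$. This completes the proof of Theorem 2.3. ∎

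## 9 Simple nulls and applications

### 9.1 Proof of Theorem 2.5

With a single null we may take $\varphi_0=1$. The condition in Definition 2.2 then reads
$$
\max_{\varphi_1,\dots,\varphi_n}\ \inf_\pi\ \sum_{k=1}^n\frac{n^k}{k!}\langle\varphi_k,M_k(\pi)\rangle\ \ge\ 1 .
$$
Spread kernels form a compact convex set, the moment vectors form a convex set, and the expression is bilinear. The minimax theorem gives part 1.

For part 2, put $g_k=M_k(\pi)/q^{\otimes k}$ and $W_k=\sum_{S\subseteq[n],\,|S|=k}g_k(X_S)^2$. Expanding the product in (3) gives
$$
Z_n=\mathbb E\Big(1+\sum_{k=1}^nW_k\Big)^{1/2}.
$$
It suffices to show that, for every prior,
$$
Z_n-1\ \le\ \mathcal E_n\ \le\ \tfrac12Z_{512n}.
$$
The second inequality follows from Lemma 6.2 with $t=512$, since $3\sum_{k\ge1}8^{-k}\le1/2$.

For the first inequality, note that $Z_n-1\le\sum_k\mathbb E\sqrt{W_k}$. With the convention $0/0=0$, define
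$$
\chi_k(x)=\mathbb E\big[g_k(X_{[k]})/\sqrt{W_k}\ \big|\ X_{[k]}=x\big].
$$
By symmetry, $\mathbb E\sqrt{W_k}=\binom nk\langle\chi_k,M_k\rangle$. For $j+\ell=k$ and $x\in\mathcal X^j$, Jensen's inequality gives
$$
\binom{n-j}\ell\mathbb E\,\chi_k(x,Y)^2\ \le\ \mathbb E\Big[\sum_{S\supseteq[j],\,|S|=k}\frac{g_k(X_S)^2}{W_k}\ \Big|\ X_{[j]}=x\Big]\ \le\ 1 .
$$
Claim 4.2, with $a=1$ and $m=n$, now shows that $\mathbb E\sqrt{W_k}\le\|M_k\|_{n,q}$. ∎

### 9.2 Proof of Corollary 2.6

Averaging a kernel over $\Gamma$ preserves spreadness and preserves its pairing with $M_k(\pi)$. An invariant kernel has the same pairing with $(p-q)^{\otimes k}$ for all $p\in\mathcal P$. So $n_{\mathrm E}$ is the least $n$ with $\mathcal E_n(\pi)\ge1$, and only invariant kernels need to be considered.

Let $\tau$ have order $k$, and let $x$ have type $\sigma\subseteq\tau$ of order $j=k-\ell$. Let $e\in[1,2^k]$ be the number of $j$-subtuples of type $\sigma$ in a tuple of type $\tau$. By invariance,
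$$
q^{\otimes j}(\sigma)\cdot\mathbb P\big((x,Y)\in\tau\big)=q^{\otimes k}(\tau)\,\frac{e}{\binom kj},\qquad\text{so}\qquad\frac{n^\ell}{\ell!}\,\mathbb P\big((x,Y)\in\tau\big)=\frac{e\,\mu_\tau}{\mu_\sigma}.
$$
Put $c_\tau=(\min_{\sigma\subseteq\tau}\mu_\sigma/\mu_\tau)^{1/2}$. Every invariant spread kernel is then at most $c_\tau$ in absolute value on $\tau$, and the kernels $\pm2^{-k/2}c_\tau\mathbf 1_\tau$ are spread. Since $a_\tau=c_\tau\mu_\tau|g_\tau|$, it follows that
$$
2^{-k/2}\max_\tau a_\tau(n)\ \le\ \|M_k(\pi)\|_{n,q}\ \le\ \sum_\tau a_\tau(n),
$$
where $\tau$ ranges over the types of order $k$.

Also $a_\tau(tn)\ge t^{k/2}a_\tau(n)$ for $t\ge1$. The left inequality therefore gives $n_{\mathrm E}\le2n_{\mathrm T}$. If $\mathcal E_n(\pi)\ge1$, the right inequality gives a type of some order $k\le n$ with $a_\tau(n)\ge(2R)^{-k}$. Hence $n_{\mathrm T}\le\lceil4R^2\rceil n_{\mathrm E}$. Theorem 2.3 completes the proof. ∎

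### 9.3 Proof of Corollary 2.7

Let $n=n_{\mathrm E}(\mathcal Q',\mathcal P')$, witnessed by $F'$, and put $F=F'\circ J^*$. Then $F\ge2$ on $\mathcal P$.

Fix $q\in\mathcal Q$, and let $\varphi'_k$ be the spread kernels of $F'$ at $J^*q$. At level $An$, the polynomial $F$ has kernels $\varphi_k=A^{-k}J^{\otimes k}\varphi'_k$ at $q$. Each of the $\ell$ free coordinates multiplies the second moment by at most $A$. Each of the $k-\ell$ pinned coordinates multiplies it by at most $A^2$, by Minkowski's inequality, because the rows of $J$ have $\ell^1$ norm at most $A$. Thus
$$
\frac{(An)^\ell}{\ell!}\,\mathbb E_{q^{\otimes\ell}}\varphi_k(x,Y)^2\le A^\ell\cdot A^{-2k}\cdot A^\ell\cdot A^{2(k-\ell)}=1 .
$$
So $n_{\mathrm E}(\mathcal Q,\mathcal P)\le An\le4A\,n^*(\mathcal Q',\mathcal P')$, and Theorem 2.3 applies. ∎

### 9.4 Proof of Corollary 2.8

Let $n=\lceil k\epsilon^{-2/k}\rceil\ge k$. The numbers $n^\ell/\ell!$ are nondecreasing for $\ell\le k$, so $\varphi_k=(n^k/k!)^{-1/2}\varphi$ is $(n,q)$-spread. For every $p\in\mathcal P$,
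$$
\frac{n^k}{k!}\langle\varphi_k,(p-q)^{\otimes k}\rangle\ \ge\ \epsilon\,(n/k)^{k/2}\ \ge\ 1 .
$$
Take $\varphi_0=1$ and all remaining kernels zero. This gives $n_{\mathrm E}\le n$, and Theorem 2.3 applies. ∎

## 10 Limits of the characterization

*Proof of Proposition 2.4.* Let $D\ge4$. Let $\mathcal X$ be the disjoint union of $\mathbb F_2^D$ and a copy $\Theta$ of $\mathbb F_2^D\setminus\{0\}$, so that $\log|\mathcal X|\asymp D$. Let $q$ be uniform on the first part. For $\theta\in\Theta$, put
$$
p_\theta=\Big(1-\frac1D\Big)\mathrm{Unif}(\theta^\perp)+\frac1D\,\delta_\theta ,
$$
where the hyperplane $\theta^\perp$ lies in the first part and the point mass lies in $\Theta$.

Take $n\le D/4$ and the uniform prior. Replacing $p_\theta$ by $\mathrm{Unif}(\theta^\perp)$ changes the law of $n$ samples by at most $1/4$ in total variation. The latter distribution has density $1+(-1)^{\theta\cdot x}$ with respect to $q$. By (2) and the orthogonality of characters, the resulting mixture has $\chi^2$ divergence $(2^n-1)/(2^D-1)<1/4$ from $q^{\otimes n}$. The total variation distance between the original mixture and the null is therefore less than $1/2$. Hence $n^*>D/4$.

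Now put $k=\lceil\log_2D\rceil$. Let $\varphi$ vanish unless exactly one of its $k$ arguments lies in $\Theta$. If that argument is $\theta'$ and the others are $x_1,\dots,x_{k-1}$, set $\varphi=\prod_i(-1)^{\theta'\cdot x_i}$. For every $\theta$,
$$
\langle\varphi,(p_\theta-q)^{\otimes k}\rangle=\frac kD\Big(1-\frac1D\Big)^{k-1}\ge\frac1{eD}.
$$
Corollary 2.8 gives $n_{\mathrm E}\lesssim\log D$. ∎

The next two examples explain why Definition 2.2 uses pinning and kernels of all orders.

**Example 10.1 (Pinning is needed).** On $\{0,+,-\}$, let $q=(0,\frac12,\frac12)$ and
$$
p=\Big(\epsilon^2,\ \frac{1-\epsilon^2+\epsilon}2,\ \frac{1-\epsilon^2-\epsilon}2\Big)
$$
for small $\epsilon$. Then $n^*\asymp1/\mathrm h^2(p,q)\asymp\epsilon^{-2}$. Set $\varphi(0,\pm)=\varphi(\pm,0)=\pm1$, and $\varphi=0$ elsewhere. This kernel satisfies the conditions $\ell=0$ and $\ell=2$ of Definition 2.1 for every $n$. Yet $\frac{n^2}2\langle\varphi,(p-q)^{\otimes2}\rangle=n^2\epsilon^3$ reaches $1$ at $n=\epsilon^{-3/2}$. Without the condition $\ell=1$, Theorem 2.3 would thus fail on three symbols.

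**Example 10.2 (High orders are needed).** Let $\mathbb F$ be a large finite field, let $q$ be uniform on $\mathbb F^2$, and let $d=\lfloor|\mathbb F|^{1/4}\rfloor$. For $f:\mathbb F\to\mathbb F$, let $p_f$ be uniform on the graph of $f$.

If $f$ ranges over the polynomials of degree less than $d$, then $d+1$ samples suffice, by checking whether they lie on such a graph. If $f$ ranges over all functions, then $\Omega(\sqrt{|\mathbb F|})$ samples are needed, because the uniform mixture agrees with the null as long as no first coordinate repeats.

Both classes are single orbits. Their uniform priors have the same moment tensors through order $d$, since a random polynomial of degree less than $d$ has $d$-wise independent values. So moments of order up to $|\mathcal X|^{1/8}$ do not determine the sample complexity, even up to polylogarithmic factors.

## 11 Discussion

On a finite alphabet, the constant-error sample complexity of any composite problem is determined, up to $O(\log|\mathcal X|)$, by means under the alternatives and pinned variances under the nulls. For a simple null this gives a formula that extends the Hellinger divergence. For a composite null it gives a convex problem about polynomials, which has no closed form here.

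Several questions remain. First, the largest possible ratio $n^*/n_{\mathrm E}$ has order between $\log|\mathcal X|/\log\log|\mathcal X|$ and $\log|\mathcal X|$, and we have not closed this gap. Second, we do not determine the dependence on very small error probabilities, as [PJL24] does for simple hypotheses. Finally, our results concern sample size only. It would be useful to know when the test of Proposition 8.1 can be computed efficiently.
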